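\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title{The Trade-Off Between Disagreement, Energy and Settling Time in Optimal Output Consensus of Heterogeneous Linear Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, which combinations of settling time, control energies and pairwise transient disagreements are achievable in optimal output consensus when each agent measures its gradient only at its own output. The agents are minimum-phase linear systems whose uniform relative degrees may differ. They start at rest at a common output with a bounded cost gap. The costs are smooth and strongly convex, and disagreement is the integrated squared mismatch of outputs and velocities. The energy budget and relative degree of agent $j$ define a lag $h_j$, and the disagreement tolerances define a distance $\Delta_{ij}$. The answer is the single inequality $\sum_iM_i\max_j(\sqrt{h_j}-\Delta_{ij})_+^4\le m$, where $M_i$ are the smoothness constants and $m$ is the total strong convexity constant. It is sufficient on every strongly connected digraph with fast enough communication. It is necessary for every deterministic causal controller when the output dimension is large. The constant factors do not depend on the network size, the digraph or the condition number. Thus a sluggish agent holds back the agents within distance of order $\sqrt{h_j}$ from it, and no others. An example shows that the minimum-phase assumption cannot be dropped.
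\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{istributed} optimization asks a network to minimize a sum of private costs through local communication \cite{yang}. Continuous-time algorithms are available for weight-balanced digraphs \cite{kia}. Imbalance can be compensated by estimating a left eigenvector \cite{xi,zhu}, and time-varying row-stochastic networks have recently been handled as well \cite{liang}.

When the decision variables are the outputs of dynamical agents, the problem is called optimal output consensus (OOC). Two-layer designs compute the minimizer in a virtual layer and let the agents track it \cite{tang}. Integrated designs feed back the gradients at the actual outputs \cite{li}. Bounded inputs are considered in \cite{xie}. Zhang, Liu, Ji and Wang \cite{zhang} obtain exponential convergence for heterogeneous linear agents on unbalanced digraphs, using an integrated controller with sufficiently large coupling gains.

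These results establish convergence, but they do not say how closely the agents can stay together on the way, or at what price. The rank condition of \cite{li,zhang} makes every output as agile as a single integrator, and we show that there is then no conflict. A conflict appears once the relative degrees differ. If gradients are sensed physically, an agent must move in order to learn. An agile agent can turn as soon as a new descent direction is found, but it then leaves its sluggish neighbors behind.

Known performance limits concern other mechanisms, such as unstable zeros \cite{qiu}, noise in consensus networks \cite{bamieh,siami}, and the energy needed to reach consensus \cite{thunberg}. The closest results come from optimization. The path length of gradient flow is studied in \cite{gupta}, and rate limits for normalized differential equations in \cite{mj}. Oracles that reveal a function on a small ball are treated in \cite{carmon}. Sliding methods query the two terms of a sum at different rates \cite{lanouyang,ivanova}. None of these works restricts how far the sensors of different terms may separate. The contributions of this paper are as follows.

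1) We characterize the achievable performance for arbitrary energy budgets and arbitrary pairwise tolerances, under the assumptions of Section III. The characterization is one explicit inequality, tight up to a constant factor in the budgets and tolerances when the output dimension is large. It depends on the network through the shortest-path distance generated by the tolerances.

2) We give a distributed controller that meets the inequality in every output dimension and on every strongly connected digraph with fast enough communication. It combines a proximal bundle step \cite{kiwiel} with the averaging used in accelerated level methods \cite{lan}. The new point is that one search signal serves all time scales at once. Each agent follows its own prediction of that signal, and agents with nearby lags follow nearby paths.

3) We prove the converse for all deterministic causal controllers, even centralized ones, in large output dimension. The proof uses the resisting oracle of \cite{ny}, the chain of \cite{nesterov}, and the idea of hiding links in dead zones \cite{ws,carmon}. What is new is that chains of many different resolutions share one hidden signal, and that the dead zones are fitted to the motion of the agents.

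Section II collects preliminaries, and Section III states the problem. The two theorems are in Section IV. Section V works out examples, and Section VI concludes.

\textit{Notations}: $\|\cdot\|$ is the Euclidean or induced norm, $a_+=\max\{a,0\}$, and $y^{(l)}$ is the $l$th derivative. The norm of $H^1(0,2)$ is $(\int_0^2\|y\|^2+\|y'\|^2)^{1/2}$. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on the bound $\Gamma$ of Assumption \ref{a3}. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{Preliminaries}

\subsection{Graph Theory}
Consider a digraph on $N$ labelled nodes, with weight $a_{ij}>0$ when $i$ hears $j$, and with Laplacian $\mathcal L$. If it is strongly connected, zero is a simple eigenvalue of $\mathcal L$. Its left eigenvector $r$ with $r^\T\mathbf 1=1$ is positive \cite{bullo}. In one \emph{exchange}, each node broadcasts a vector $w_i$ and obtains $\sum_ja_{ij}(w_i-w_j)$. The next lemma is a version of the finite-time consensus of \cite{sh}.

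\begin{lemma}\label{l1}
On a strongly connected digraph, after a one-time setup of $N$ exchanges, every node can compute the sum of any local vectors exactly in $N-1$ exchanges.
\end{lemma}
\begin{proof}
Starting from the unit vectors $e_i^\T$, node $i$ learns the rows $e_i^\T\mathcal L^l$ for $l\le N$. It finds numbers $c_{il}$ with $c_{i0}=1$ and $\sum_{l<N}c_{il}e_i^\T\mathcal L^{l+1}=0$. They exist by the Cayley--Hamilton theorem, because zero is a simple eigenvalue. The row $\sum_{l<N}c_{il}e_i^\T\mathcal L^l$ is a left null vector of $\mathcal L$ whose entries add up to one, so it equals $r^\T$. To add vectors $b_j$, the nodes start from $w_j=b_j/r_j$. Then $\sum_{l<N}c_{il}(\mathcal L^lw)_i=\sum_jb_j$.
\end{proof}

\subsection{Convex Analysis}
Let $f$ be convex with an $M$-Lipschitz gradient, and let $\ell$ be its linearization at $x$. Then
\begin{equation}\label{smooth}
\ell(y)\le f(y)\le\ell(y)+\tfrac M2\|y-x\|^2 .
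\end{equation}
If $f$ is $m$-strongly convex with minimizer $x$, not necessarily differentiable, then
\begin{equation}\label{growth}
f(y)\ge f(x)+\tfrac m2\|y-x\|^2 .
\end{equation}

\subsection{Linear Prediction}
Put $\theta=1/16$. Fix a smooth function $k$ supported in $[1,2]$, with $\int k=1$ and $\int\sigma k(\sigma)d\sigma=-1$. Let $\zeta:\mathbb R\to\mathbb R^q$ be piecewise constant and zero on $(-\infty,0)$. For $0<\alpha\le1/4$ and $\tau\ge0$, define
\begin{align}
X(\tau)&=\int_{-\infty}^\tau\zeta,\qquad \xi(\tau)=\frac{X(\tau)}{\theta+\tau},\notag\\
Y_\alpha(\tau)&=\frac{X_\alpha(\tau)}{\theta+\tau+\alpha},\quad X_\alpha(\tau)=\int k(\sigma)X(\tau-\alpha\sigma)d\sigma,\label{pred}
\end{align}
with $X=0$ at negative times. The smooth function $Y_\alpha(\tau)$ depends only on $\zeta$ before time $\tau-\alpha$. It predicts $\xi(\tau+\alpha)$, and the prediction is exact if $X$ is affine on $[\tau-2\alpha,\tau+\alpha]$.

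\begin{lemma}\label{l2}
Suppose that a nondecreasing $V:\mathbb R\to[0,D^2]$ satisfies
\begin{equation}\label{var}
\|\zeta(\tau)-\zeta(\sigma)\|^2\le V(\tau)-V(\sigma),\qquad\sigma\le\tau .
\end{equation}
Then $\|Y_\alpha\|\lesssim D$ on $[0,2]$, and
\begin{align}
\sum_{0\le l\alpha<1}\|Y_\alpha(l\alpha)-\xi(l\alpha+\alpha)\|^2&\lesssim\alpha^2D^2,\label{p1}\\
\int_0^2\|Y_\alpha^{(l)}\|^2\lesssim(1+\alpha^{3-2l})D^2,&\quad 0\le l\le\Gamma,\label{p2}\\
\|Y_\alpha-Y_{\alpha'}\|_{H^1(0,2)}&\lesssim D\,|\sqrt\alpha-\sqrt{\alpha'}|.\label{p3}
\end{align}
\end{lemma}
\begin{proof}
By (\ref{var}), $\|\zeta\|\le D$. Hence $X_\alpha$, $X_\alpha'$, $\partial_\alpha X_\alpha$ and $Y_\alpha$ are $O(D)$ on $[0,2]$. Put $\omega(\tau)^2=V(\tau+\alpha)-V(\tau-2\alpha)$. Then $\omega(\tau)$ bounds the oscillation of $\zeta$ on $[\tau-2\alpha,\tau+\alpha]$, and
\[
\sum_l\omega(l\alpha)^2\le3D^2,\qquad\int\omega^2\le3\alpha D^2 .
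\]
Since $\int(1+\sigma)k(\sigma)d\sigma=0$,
\[
X_\alpha(\tau)-X(\tau+\alpha)=\int k(\sigma)\!\int_{\tau-\alpha\sigma}^{\tau+\alpha}\!(\zeta(\tau)-\zeta(t))\,dt\,d\sigma .
\]
This is $O(\alpha\omega(\tau))$, which gives (\ref{p1}). For $l\ge2$,
\begin{align*}
X_\alpha^{(l)}(\tau)&=\alpha^{1-l}\int k^{(l-1)}(\sigma)\zeta(\tau-\alpha\sigma)d\sigma,\\
\partial_\alpha X_\alpha'(\tau)&=-\alpha^{-1}\int(\sigma k)'(\sigma)\zeta(\tau-\alpha\sigma)d\sigma .
\end{align*}
Both kernels have integral zero, so these quantities are $O(\alpha^{1-l}\omega(\tau))$ and $O(\omega(\tau)/\alpha)$. The first bound and Leibniz's rule give (\ref{p2}). The second gives $\|\partial_\alpha Y_\alpha\|_{H^1(0,2)}\lesssim D/\sqrt\alpha$, and integration in $\alpha$ gives (\ref{p3}).
\end{proof}

\section{Problem Formulation}

Consider $N$ agents that start at rest at a common output,
\begin{equation}\label{dyn}
\dot x_i=A_ix_i+B_iu_i,\quad y_i=C_ix_i\in\mathbb R^q,\quad x_i(0)=0 .
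\end{equation}
Agent $i$ measures $x_i(t)$ and $\nabla f_i(y_i(t))$, but it does not know its cost $f_i$. Let $y^*$ minimize $f=\sum_if_i$.

\begin{assumption}\label{a1}
Each $f_i$ is $m_i$-strongly convex with an $M_i$-Lipschitz gradient, where $0<m_i\le M_i$. With $m=\sum_im_i$, the initial cost gap satisfies $f(0)-f(y^*)\le mR^2/2$.
\end{assumption}

The numbers $m_i$, $M_i$ and $R>0$ are given. A tuple of costs satisfying Assumption \ref{a1} is an \emph{instance}. By (\ref{growth}), $\|y^*\|\le R$. The condition number is $\kappa=\sum_iM_i/m$.

\begin{assumption}\label{a2}
The digraph is strongly connected. Exchanges can be made at any finite rate that is fixed at the design stage.
\end{assumption}

\begin{assumption}\label{a3}
For each $i$ there is an integer $d_i\ge1$ with $C_iA_i^lB_i=0$ for $0\le l<d_i-1$. There are also matrices $K_i$ and $\Upsilon_i$ such that $F_i=A_i-B_iK_i$ is Hurwitz and
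\begin{equation}\label{match}
C_i(sI-F_i)^{-1}B_i\Upsilon_i=(s+1)^{-d_i}I_q .
\end{equation}
A number $\Gamma\ge2$ bounds all $d_i$ and the norms of $A_i,B_i,C_i,K_i,\Upsilon_i$, and $\|e^{F_it}\|\le\Gamma e^{-t/\Gamma}$ for $t\ge0$.
\end{assumption}

\begin{remark}\label{r1}
Assumption \ref{a3} holds for every square minimum-phase agent of uniform relative degree $d_i$. One takes $\Upsilon_i=(C_iA_i^{d_i-1}B_i)^{-1}$ and $K_i=\Upsilon_iC_i(A_i+I)^{d_i}$ \cite{fw}. For $q$ decoupled copies of a scalar plant, $\Gamma$ does not depend on $q$.

It also holds, with $d_i=1$, for all agents of \cite{zhang}. These are stabilizable and admit matrices with $C\Psi=I$, $B\Phi=A\Psi$ and $B\Upsilon=\Psi$. The gain $K=(\Phi+\Upsilon)C$ gives $(A-BK)\Psi=-\Psi$. Adding a gain that vanishes on the range of $\Psi$ stabilizes the quotient system, and (\ref{match}) follows.
\end{remark}

The steady-state input is $u_i^*=(I+K_iF_i^{-1}B_i)\Upsilon_iy^*$. Fix a settling time $T\in(0,1]$, energy budgets $E_i\ge1$, and symmetric tolerances $\Delta_{ij}\in[0,\infty]$ with $\Delta_{ii}=0$. The pair $(E,\Delta)$ is \emph{achievable} if one controller ensures, for every instance and all $i,j$,
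\begin{align}
&\|y_i(t)-y^*\|\le Re^{-t/T},\qquad t\ge T,\label{s1}\\
&\int_0^\infty\|u_i-u_i^*\|^2dt\le\frac{E_iR^2}{T^{2d_i-1}},\label{s2}\\
&\int_0^\infty\Big(\frac{\|y_i-y_j\|^2}{T^2}+\|\dot y_i-\dot y_j\|^2\Big)dt\le\frac{\Delta_{ij}^2R^2}{T}.\label{s3}
\end{align}
The powers of $R$ and $T$ make $E_i$ and $\Delta_{ij}$ dimensionless. Note that (\ref{s3}) implies $\|y_i(t)-y_j(t)\|\le\Delta_{ij}R$ at all times.

Tolerances may be prescribed on some pairs only, for example on the communication links. By the triangle inequality, replacing $\Delta$ with its shortest-path distance does not change the problem. We therefore assume $\Delta_{ij}\le\Delta_{il}+\Delta_{lj}$ throughout.

A \emph{controller} is any map from instances to locally square-integrable inputs that is causal in the following sense. If a second instance has the same values and gradients of each $f_i$ along the output $y_i$ of the first instance on $[0,t]$, then the two inputs agree almost everywhere on $[0,t]$. This allows nonlinear, time-varying and centralized laws with unlimited memory.

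Define the \emph{lag} of agent $j$ and the \emph{load} of the network by
\begin{align}
h_j&=\begin{cases}E_j^{-1/(2d_j-3)},&d_j\ge2,\\0,&d_j=1,\end{cases}\label{lag}\\
\Lambda(E,\Delta)&=\sum_{i=1}^NM_is_i^4,\quad s_i=\max_j\big(\sqrt{h_j}-\Delta_{ij}\big)_+ .\label{load}
\end{align}
The vector $s$ is the smallest one that satisfies
\begin{equation}\label{lip}
s_i\ge\sqrt{h_i},\qquad|s_i-s_j|\le\Delta_{ij} .
\end{equation}

\section{Main Results}

This section shows that $\Lambda(E,\Delta)\le m$ describes the achievable pairs up to a constant factor. We first construct a controller and then state the converse.

\subsection{Distributed predictive controller}

Put $\lambda=m/16$ and
\begin{equation}\label{alpha}
\alpha_i=c_0\max\{s_i^2,\kappa^{-1/2}\}.
\end{equation}
The constant $c_0\le1/4$ and an integer $\nu$ are chosen in the proof. Stage $n=0,1,\dots$ occupies $[nT/\nu,(n+1)T/\nu]$ and has the local time $\tau=2(\nu t/T-n)\in[0,2]$. It starts from a point $p=p_n$, with $p_0=0$, and uses the number $G=G_n=4^{-n}mR^2/2$.

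Within a stage, additive constants are chosen so that $f_i(p)=0$. Agent $i$ obtains $f_i(y_i)$ by integrating its measured gradient along its path. For $0\le\tau<1$, let $\ell_{i,\tau}$ be the linearization of $f_i$ at the output that agent $i$ had at local time $\alpha_i\lfloor\tau/\alpha_i\rfloor$. The controller is
\begin{subequations}\label{ctrl}
\begin{align}
\psi_\tau(y)&=\max\Big\{-G,\ \max_{0\le\sigma\le\tau}\sum_i\ell_{i,\sigma}(y)\Big\},\quad\tau<1,\\
z(\tau)&=\arg\min_y\big\{\psi_\tau(y)+\tfrac\lambda2\|y-p\|^2\big\},\quad\tau<1,\label{prox}\\
z(\tau)&=p_{n+1}:=\frac{\theta p+\int_0^1z}{1+\theta},\quad\tau\ge1,\\
\rho_i&=p+Y_{\alpha_i}(\tau),\\
u_i&=-K_ix_i+\Upsilon_i\Big(\frac d{dt}+1\Big)^{d_i}\rho_i .
\end{align}
\end{subequations}
Here $\psi_\tau=-G$ and $z(\tau)=p$ for $\tau<0$, and $Y_\alpha$ is the predictor (\ref{pred}) of $\zeta=z-p$.

For $\tau\ge1$ we have $X(\tau)=(\theta+\tau)(p_{n+1}-p)$. Hence the reference $\rho_i$ equals $p_n$ for $\tau\le\alpha_i$ and equals $p_{n+1}$ for $\tau\ge3/2$. It is therefore smooth in $t$ and zero near $t=0$, and (\ref{match}) gives $y_i=\rho_i$.

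\begin{remark}
Each agent keeps its own copy of $z$. The only shared quantities are the affine functions $\sum_i\ell_{i,\sigma}$, which change finitely often in a stage. They are computed by Lemma \ref{l1}, in parallel if necessary. Since $\rho_i$ uses $z$ with a delay of at least $\alpha_i$, each sum may take a local time $\min_i\alpha_i$. Thus (\ref{ctrl}) is causal and needs only a finite exchange rate. The weights of the digraph and its left eigenvector need not be known in advance. The numbers $T$, $R$, $m$ and $\alpha_1,\dots,\alpha_N$ are common design data.
\end{remark}

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a3}, there is a constant $\beta\ge1$, depending only on $\Gamma$, with the following property. If $\Lambda(E,\Delta)\le m$, then the controller (\ref{ctrl}) achieves $(\beta E,\beta\Delta)$.
\end{theorem}

\begin{proof}
In Steps 1 and 2, consider a stage with $f(p)-f(y^*)\le G$. This holds for $n=0$. With the normalization $f(p)=0$, write $f^*=f(y^*)\in[-G,0]$.

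Step 1: The search signal satisfies (\ref{var}). Let $\varphi(\tau)$ be the minimum value in (\ref{prox}). The functions $\psi_\tau$ are convex and increase with $\tau$, and $-G\le\psi_\tau\le f$. So $\varphi$ is nondecreasing, and $-G\le\varphi\le0$ by evaluation at $p$. Applying (\ref{growth}) to the objective of (\ref{prox}) at time $\sigma$ gives
\[
\tfrac\lambda2\|z(\tau)-z(\sigma)\|^2\le\varphi(\tau)-\varphi(\sigma),\qquad\sigma\le\tau<1 .
\]
In particular $\|z(\tau)-p\|^2\le2G/\lambda$ for $\tau<1$. The same bound holds for $p_{n+1}$ by convexity. Set $V=2(\varphi+G)/\lambda$ for $\tau<1$ and $V=10G/\lambda$ for $\tau\ge1$. Then (\ref{var}) holds with $D^2=160G/m$.

Step 2: The stage divides the gap by four. Evaluate (\ref{prox}) at $y^*$ and use $\frac m2\|y^*-p\|^2\le G$. For $0\le\tau<1$ this gives
\begin{equation}\label{level}
\sum_i\ell_{i,\tau}(z(\tau))\le\varphi(\tau)\le f^*+G/16 .
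\end{equation}
Fix an agent $i$, and put $\tau_l=\min\{l\alpha_i,1\}$ and $\bar z_l=p+\xi(\tau_l)$. Then
\[
(\theta+\tau_{l+1})\bar z_{l+1}=(\theta+\tau_l)\bar z_l+\int_{\tau_l}^{\tau_{l+1}}z .
\]
On $[\tau_l,\tau_{l+1})$, the function $\ell_{i,\tau}$ is the linearization at $p+Y_{\alpha_i}(l\alpha_i)$. Apply the upper bound in (\ref{smooth}) at $\bar z_{l+1}$ and the lower bound at $\bar z_l$. Since $\xi$ is constant on $[1,\infty)$, we obtain
\begin{align*}
(\theta+\tau_{l+1})f_i(\bar z_{l+1})\le{}&(\theta+\tau_l)f_i(\bar z_l)+\int_{\tau_l}^{\tau_{l+1}}\!\ell_{i,\tau}(z(\tau))d\tau\\
&+M_i\|Y_{\alpha_i}(l\alpha_i)-\xi(l\alpha_i+\alpha_i)\|^2 .
\end{align*}
For every agent, the first point $\bar z_l$ is $p$ and the last is $p_{n+1}$. Sum over $l$ and $i$, and use (\ref{p1}) and (\ref{level}). For a constant $c_1$ depending only on $\Gamma$,
\[
(1+\theta)(f(p_{n+1})-f^*)\le\theta G+\frac G{16}+\frac{c_1G}m\sum_iM_i\alpha_i^2 .
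\]
By (\ref{alpha}), $\sum_iM_i\alpha_i^2\le c_0^2(\Lambda+m)\le2c_0^2m$. Choose $c_0$ with $2c_1c_0^2\le1/8$. Then $f(p_{n+1})-f^*\le G/4$. By induction, Steps 1 and 2 apply to every stage.

Step 3: The specifications hold. In stage $n$, we have $\|p_n-y^*\|\le2^{-n}R$ and $D\lesssim2^{-n}R$. So Lemma \ref{l2} gives $\|y_i-y^*\|\le c_22^{-n}R$, where $c_2\ge1$ does not depend on $\nu$. Choose $\nu$ with $2c_22^{-\nu}\le e^{-1}$. Since $n\ge\nu t/T-1$, (\ref{s1}) follows.

By (\ref{lip}) and (\ref{alpha}), $\alpha_i\ge c_0h_i$. Hence $1+\alpha_i^{3-2l}\lesssim E_i$ for $l\le d_i$. Put $v_i=(d/dt+1)^{d_i}\rho_i$. Summing (\ref{p2}) over the stages and using $T\le1$ gives
\[
\int_0^\infty\|v_i-y^*\|^2dt\lesssim E_iR^2T^{1-2d_i}.
\]
Let $\tilde x_i=x_i+F_i^{-1}B_i\Upsilon_iy^*$. Then $\|\tilde x_i(0)\|\lesssim R$, and
\begin{align*}
\dot{\tilde x}_i&=F_i\tilde x_i+B_i\Upsilon_i(v_i-y^*),\\
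u_i-u_i^*&=-K_i\tilde x_i+\Upsilon_i(v_i-y^*).
\end{align*}
The decay of $e^{F_it}$ now yields (\ref{s2}) with $\beta E_i$.

Finally, (\ref{lip}) and (\ref{alpha}) give $|\sqrt{\alpha_i}-\sqrt{\alpha_j}|\le\Delta_{ij}$. Summing the square of (\ref{p3}) over the stages yields (\ref{s3}) with $\beta\Delta_{ij}$.
\end{proof}

\subsection{Fundamental limitation}

The second result shows that no controller improves on (\ref{ctrl}) by more than a constant factor. As usual for dimension-free lower bounds \cite{nesterov,ws}, it needs a large output dimension.

\begin{theorem}\label{t2}
Suppose that Assumptions \ref{a1} and \ref{a3} hold and that $q\ge N\sqrt\kappa\,\max_id_i$. There is a constant $\beta\ge1$, depending only on $\Gamma$, such that every achievable pair $(E,\Delta)$ satisfies $\Lambda(\beta E,\beta\Delta)\le m$.
\end{theorem}

The proof is in the Appendix. Both theorems remain true when $\beta$ is increased, so we use one constant for both. The following remarks are understood up to this constant, and in the dimension range of Theorem \ref{t2}.

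\begin{remark}
For a rigid formation, $\Delta=0$, the condition is $\max_jh_j^2\le1/\kappa$. Every agent with $d_j\ge2$ then needs $E_j\ge\kappa^{d_j-3/2}$, however flat its own cost is. Without tolerances, the condition is $\sum_iM_ih_i^2\le m$, so the agents share one budget additively. In between, agent $j$ passes a fixed fraction of its lag to every agent within distance $\sqrt{h_j}/2$, and none of it beyond distance $\sqrt{h_j}$.
\end{remark}

\begin{remark}
The condition $\Lambda\le m$ holds if and only if some $s\ge0$ satisfies $\sum_iM_is_i^4\le m$, $|s_i-s_j|\le\Delta_{ij}$, and $E_i\ge s_i^{6-4d_i}$ whenever $d_i\ge2$. These constraints are jointly convex in $(s,E,\Delta)$. The choice of actuators and tolerances is therefore a convex program.
\end{remark}

\begin{remark}
For the agents of \cite{zhang}, Remark \ref{r1} gives $\Lambda=0$. Exact agreement and bounded normalized energy are then compatible for every $\kappa$. The same is true for all relative degrees if the costs are known, because the agents can follow one smooth path to $y^*$. The trade-off thus comes from physical gradient sensing combined with a relative degree above one.
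\end{remark}

\section{Illustrative Examples}

In the first two examples, $q$ is as in Theorem \ref{t2}. Agent 1 has $d_1=d\ge2$ and lag $h$. Every other agent has $d_i=1$ and budget $E_i=\beta$.

\textbf{Example 1.} Let $M_1\le m$, and let all pairs have the tolerance $\delta$. The load is
\[
\Lambda=M_1h^2+(\kappa m-M_1)(\sqrt h-\delta)_+^4 .
\]
It is at most $m$ if $h\le\max\{\delta^2,\kappa^{-1/2}\}$. Conversely, $\Lambda\le m$ forces $\sqrt h\le\delta+\kappa^{-1/4}$. By Theorems \ref{t1} and \ref{t2}, the least achievable budget of agent 1 is
\[
E_1\asymp\max\big\{1,\min\{\sqrt\kappa,\delta^{-2}\}\big\}^{2d-3}.
\]
For $d=2$, let $\mathcal E$ and $\mathcal D$ be the right sides of (\ref{s2}) and (\ref{s3}). In the range $\kappa^{-1/4}\le\delta\le1$, the optimal trade-off is
\[
\mathcal E\,\mathcal D\,T^4\asymp R^4 .
\]
In this range, energy and disagreement are inversely proportional, and the condition number does not enter. \qed

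\textbf{Example 2.} Let all $M_i$ be equal, and impose the tolerance $\delta>0$ on each communication link. Let $b(\varrho)$ be the number of agents within $\varrho$ hops of agent 1, with directions ignored. Then
\[
\frac{\kappa h^2}{16N}\,b\Big(\frac{\sqrt h}{2\delta}\Big)\le\frac\Lambda m\le\frac{\kappa h^2}N\,b\Big(\frac{\sqrt h}\delta\Big).
\]
The trade-off is therefore governed by the volume growth of the network. On a directed ring, in the range $1\le\sqrt h/\delta\le N$, the condition becomes $h\lesssim(N\delta/\kappa)^{2/5}$. \qed

\textbf{Example 3.} This example shows that Theorem \ref{t1} fails for non-minimum-phase agents. Let $q=1$, $T=1$ and $\Delta=0$, and take
\[
A_i=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\quad B_i=\begin{bmatrix}0\\1\end{bmatrix},\quad C_i=\begin{bmatrix}\mu_i&-1\end{bmatrix},
\]
with distinct $\mu_i\in[1,2]$. The transfer functions are $(\mu_i-s)/(s+1)^2$, and $u_i^*=y^*/\mu_i$. All relative degrees equal one, so $\Lambda=0$.

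Take $f_i=\frac{m_i}2(y-R)^2$, and suppose that (\ref{s1})--(\ref{s3}) hold. All agents have the same output $y$, so its Laplace transform $\hat y$ vanishes at every $\mu_i$. Fix an agent $i$. By (\ref{s2}), $|y|\le c\sqrt{E_i}R$ on $[0,1]$, where $c$ denotes absolute constants. Together with (\ref{s1}), this shows that
\[
g(s)=\frac{s\hat y(s)}{s+1}=\frac{R+s\int_0^\infty(y-R)e^{-st}dt}{s+1}
\]
is analytic and bounded by $c\sqrt{E_i}R$ on $\operatorname{Re}s>-1/2$. Divide $g$ by the Blaschke factors $(s-\mu_j)/(s+1+\mu_j)$ of this half-plane. The maximum principle gives $R=g(0)\le c\sqrt{E_i}R\,(2/3)^N$. Hence every agent needs $E_i\ge c^{-2}(9/4)^N$. \qed

\section{Conclusion}
For minimum-phase linear agents with physical gradient sensing, one inequality describes the trade-off between settling time, individual energies and pairwise disagreements, up to constant factors. It is sufficient on every strongly connected digraph with fast enough communication, and necessary for all deterministic causal controllers in large output dimension. The sharp trade-off remains open in small dimension, for peak rather than integral constraints, and for a limited communication rate.

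\appendix[Proof of Theorem \ref{t2}]

Measure time in units of $T$ and outputs in units of $R$. Fix a controller that achieves $(E,\Delta)$. In the original units, Assumption \ref{a3} gives $y_j^{(l)}=C_jA_j^lx_j$ for $l<d_j$, and $y_j^{(d_j)}=C_jA_j^{d_j}x_j+C_jA_j^{d_j-1}B_ju_j$. Also $\|u_j^*\|\lesssim R$, $T\le1$ and $E_j\ge1$. So there is a constant $c_3$, depending only on $\Gamma$, such that in the new units every instance satisfies
\begin{equation}\label{budget}
\int_0^3\|y_j^{(d_j)}\|^2\le c_3E_j,\qquad\int_0^3\|\dot y_i-\dot y_j\|^2\le\Delta_{ij}^2,
\end{equation}
and $\|y_1(3)-y^*\|\le e^{-3}$. Suppose that $\Lambda(\beta E,\beta\Delta)>m$. For large $\beta$, we construct an instance that violates the last bound.

Step 1: Choice of resolutions. For each $i$ with a nonzero term in $\Lambda(\beta E,\beta\Delta)$, let $j=j(i)$ attain the maximum in (\ref{load}). Let $H_i$ be the lag of agent $j$ for the budget $\beta E_j$. Then $d_j\ge2$, and
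\begin{equation}\label{H}
\beta E_jH_i^{2d_j-3}=1,\qquad\beta^2\Delta_{ij}^2\le H_i,\qquad\sum_iM_iH_i^2>m .
\end{equation}
Take $\beta$ so large that all $H_i\le1/100$. Put $L_i=M_i-m_i$, and let $S$ be the set of these agents with $H_i\ge1/(2\sqrt\kappa)$. The agents outside $S$ contribute at most $m/4$ to the sum in (\ref{H}). Also $\sum_im_iH_i^2\le m/4$. Hence $\sum_{i\in S}L_iH_i^2\ge m/2$.

For $i\in S$, let $n_i\ge1$ be the power of two with $100H_i\le1/n_i<200H_i$. Put $n=\max_in_i$. Then
\begin{equation}\label{stiff}
\sum_{i\in S}\frac{L_i}{n_i^2}\ge5000\,m,\qquad n\le\frac{\sqrt\kappa}{50}.
\end{equation}

Step 2: Construction of the instance. We will choose orthonormal vectors $v_1,\dots,v_{3n}$. Let $w$, $w'$ and $w''$ be the normalized sums of the first, second and last $n$ of them. For $i\in S$, split the list into $3n_i$ consecutive blocks of equal length, and let $b_{il}$ be the normalized sum of block $l$. Put $g_{il}=b_{il}-b_{i,l+1}$ for $1\le l<3n_i$. The final costs are
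\begin{equation}\label{hard}
f_i(y)=\frac{m_i}2\|y-w\|^2+\frac{L_i}8\sum_l\big(g_{il}^\T y-\delta_{il}\big)_+^2,
\end{equation}
with dead zones $\delta_{il}\ge0$. The sum is empty for $i\notin S$. Call its terms \emph{links}.

Since $\sum_l(g_{il}^\T y)^2\le4\|y\|^2$, each $f_i$ is $m_i$-strongly convex with an $M_i$-Lipschitz gradient. Moreover, $f(0)=m/2$ and $f\ge0$. So (\ref{hard}) is an instance, and it remains one if any links are omitted.

Put $t(x)=3\min\{1,(x-1)_+\}$. The vector $v_k$ is chosen at time $t(k/n)$, so $w$ is available at time zero. We start with no links. Link $l$ of agent $i$ is added at time $t((l+1)/n_i)$, once its vectors have been chosen, with
\[
\delta_{il}=\max\big\{|g_{il}^\T y_i(t)|:0\le t\le t((l+1)/n_i)\big\}.
\]
Here $y_i$ is the output for the current instance. The new link and its gradient vanish along the past of $y_i$. By causality, adding the link does not change the past of any agent.

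It remains to say how the vectors are chosen. For $i\in S$ and $j=j(i)$, define the clock
\[
\eta_i(t)=\frac t3+\frac1{c_3E_j}\int_0^t\|y_j^{(d_j)}\|^2+\frac{\beta^2}{H_i}\int_0^t\|\dot y_i-\dot y_j\|^2 .
\]
It is continuous and strictly increasing. By (\ref{budget}) and (\ref{H}), $\eta_i(3)\le3$ for every instance. A \emph{mark} of agent $i$ is a time in $[0,3]$ at which $n_i\eta_i$ is an integer. There are at most $3n_i+1$ marks.

Choose each $v_k$ orthogonal to the earlier ones. For all $i\in S$, also make it orthogonal to $y_i,y_j,\dot y_j,\dots,y_j^{(d_j-1)}$ at every mark of $i$ up to and including the current time. For $k>2n$, which is chosen at time 3, make it orthogonal to $y_1(3)$ as well. With $\bar d=\max_id_i$, the number of constraints is at most
\[
3n+N(3n+1)(\bar d+1)\le11nN\bar d<q .
\]
The choice is therefore possible, and $w''^{\T}y_1(3)=0$ for the final instance.

Step 3: The dead zones are small. Fix $i\in S$ and a link $l$. Write $j=j(i)$ and $d=d_j$, and put
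\[
t^-=t\Big(\frac{l-1}{n_i}\Big),\quad t^+=t\Big(\frac{l+1}{n_i}\Big),\quad\gamma_l=\eta_i(t^+)-\eta_i(t^-).
\]
The intervals $[t^-,t^+]$ overlap at most twice, so $\sum_l\gamma_l\le6$.

For $t\le t^+$, let $\sigma$ be the last mark of $i$ with $\sigma\le\min\{t,t^-\}$. Then
\[
t-\sigma\le9/n_i,\qquad\eta_i(t)-\eta_i(\sigma)\le1/n_i+\gamma_l .
\]
All vectors that form $g_{il}$ were chosen at time $t^-$ or later. Hence $g_{il}$ is orthogonal to $y_i(\sigma)-y_j(\sigma)$ and to $y_j^{(a)}(\sigma)$ for $a<d$. Taylor's formula and the Cauchy--Schwarz inequality give
\begin{align*}
|g_{il}^\T y_j(t)|^2&\le2(t-\sigma)^{2d-1}\int_\sigma^t\|y_j^{(d)}\|^2,\\
|g_{il}^\T(y_i-y_j)(t)|^2&\le2(t-\sigma)\int_\sigma^t\|\dot y_i-\dot y_j\|^2 .
\end{align*}
By the definition of the clock,
\[
\delta_{il}^2\le4\Big[\Big(\frac9{n_i}\Big)^{2d-1}c_3E_j+\frac{9H_i}{n_i\beta^2}\Big]\Big(\frac1{n_i}+\gamma_l\Big).
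\]
The last factors add up to at most 9. Let $\delta_i$ be the vector with entries $\delta_{il}$. From (\ref{H}) and the choice of $n_i$,
\begin{equation}\label{dead}
n_i^2\|\delta_i\|^2\le36\Big[\frac{9^{2d-1}200^{2d-3}c_3}\beta+\frac9{100\beta^2}\Big]\le\frac1{1875},
\end{equation}
provided that $\beta$ is large in terms of $\Gamma$.

Step 4: The minimizer has a hidden component. All links vanish at $\bar y=(w+w'+w'')/3$, and $f(\bar y)=m/3$. Hence $f(y^*)\le m/3$. This gives $\|y^*-w\|^2\le2/3$, and so $w^\T y^*>1/6$.

Let $\varepsilon_i$ be the vector with entries $\varepsilon_{il}=(g_{il}^\T y^*-\delta_{il})_+$. The bound on $f(y^*)$ also gives $\sum_{i\in S}L_i\|\varepsilon_i\|^2\le8m/3$. By (\ref{stiff}), some $i\in S$ satisfies $n_i^2\|\varepsilon_i\|^2\le1/1875$. For this agent,
\[
w-w''=\frac1{\sqrt{n_i}}\sum_{l=1}^{n_i}(b_{il}-b_{i,l+2n_i})=\frac1{\sqrt{n_i}}\sum_l\chi_lg_{il},
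\]
with $0\le\chi_l\le n_i$. Since $g_{il}^\T y^*\le\varepsilon_{il}+\delta_{il}$, the Cauchy--Schwarz inequality and (\ref{dead}) give
\[
(w-w'')^\T y^*\le\sqrt3\,n_i(\|\varepsilon_i\|+\|\delta_i\|)\le\frac2{25}.
\]
Therefore
\[
\|y_1(3)-y^*\|\ge w''^{\T}y^*>\frac16-\frac2{25}>e^{-3},
\]
which contradicts (\ref{s1}). \qed

\end{document}
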